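# The Minimal Search Space for Conditional Causal Bandits with Latent Confounders and Intervention Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal graph can tell a bandit agent which interventions are not worth trying. For conditional interventions, Simoes et al. (2026) found the minimal search space under two restrictions: each arm intervenes on one node, and there are no latent confounders. We remove both. For arbitrary confounding and any budget of $K$ nodes, we prove that the minimal search space is unique and characterize it graphically. The characterization rests on a necessary and sufficient criterion for one intervention set to be superior to another. For $K>1$, each decision observes everything before it in a given partial order, for instance its ancestors. For $K=1$, we allow all the conditioning sets of Simoes et al. and recover their theorem. The search space is computable in polynomial time for each fixed $K$. When $K$ is part of the input, membership is decidable in polynomial time without confounders and is coNP-complete with them.

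## 1 Introduction

In the causal bandits of Lattimore et al. (2016), an agent repeatedly intervenes on a causal system in order to maximize a reward variable $Y$. Lee and Bareinboim (2018) showed that the graph alone rules out many arms. They determined the sets of nodes on which a hard intervention can be optimal, with no limit on the size of a set.

Simoes et al. (2026) asked the same question for *conditional* interventions, which set a variable as a function of an observed context. They call the answer the minimal globally interventionally superior set (mGISS). Their main theorem concerns single-node interventions in a graph without latent confounders. It states that the mGISS consists of the parents of $Y$ and the nodes that form a *$\Lambda$-structure*, meaning two directed paths to parents of $Y$ that share only their first node. They leave open both latent confounding and budgets $K>1$.

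Their proof reduces the problem to deterministic models. Latent variables are constants in such models, so this reduction cannot detect confounding. The answer also changes in kind. With confounders, it depends on the contexts, and a node may be indispensable even though another intervened node blocks all its paths to $Y$.

**Novelty and contributions:** We solve the two open problems simultaneously.

- (a) We give a sound and complete graphical criterion for superiority between arbitrary intervention sets under arbitrary confounding (Theorem 4).
- (b) We characterize the mGISS for every subset-closed family of permitted sets. This covers budgets, cost limits and non-manipulable nodes. Omitting any member can lose almost the entire reward (Theorem 6).
- (c) We derive two explicit generalizations of the $\Lambda$-structure theorem: one for single nodes with confounders (Theorem 8), and one for any budget without confounders (Theorem 11).
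- (d) We give algorithms, and show that membership becomes coNP-complete when confounding is combined with a variable budget (Theorems 12 and 13).

The proofs are in the appendices. Section 6 credits the earlier ideas on which they draw.

## 2 Preliminaries

**Graphs and causal models.** Let $G$ be a DAG with observed nodes $\mathbf V$ and latent nodes $\mathbf U$, and let $n=|\mathbf V|$. Latent nodes have no parents and at least one child. Each observed node has a private latent parent, its noise. The symbols $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$ refer to observed nodes only and extend to sets by union. A node is its own ancestor and descendant.

For distinct observed nodes, $V\leftrightarrow V'$ means that they share a latent parent. The graph is *unconfounded* if there is no such pair. The *districts* of $\mathbf S\subseteq\mathbf V$ are the connected components of $\leftrightarrow$ restricted to $\mathbf S$.

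A structural causal model (SCM) on $G$ gives every variable a finite range. The latent variables are independent, and each $V\in\mathbf V$ is a function $f_V$ of its observed and latent parents. These *mechanisms* may ignore arguments. The reward $Y\in\mathbf V$ is real-valued, and we assume $\mathrm{Pa}(Y)\ne\emptyset$.

**Conditional interventions.** A *precedence order* is a strict partial order $\lhd$ on $\mathbf V$ with $P\lhd V$ for every edge $P\to V$ between observed nodes. The conditioning set of $X$ is $\mathbf Z_X=\{V:V\lhd X\}$. Thus

$$\mathrm{Pa}(X)\subseteq\mathbf Z_X,\qquad V\in\mathbf Z_X\ \Rightarrow\ \mathbf Z_V\subseteq\mathbf Z_X. \tag{1}$$

The smallest choice is $\mathbf Z_X=\mathrm{An}(X)\setminus\{X\}$. A total order describes an agent who sees the whole past. We fix a precedence order throughout, except in Theorem 8, which assumes less.

An *intervention set* is a set $\mathbf X\subseteq\mathbf V\setminus\{Y\}$. An *$\mathbf X$-policy* $g$ replaces the mechanism of each $X\in\mathbf X$ by a function $g_X(\mathbf Z_X)$. The resulting DAG $G_{\mathbf X}$ gives each $X\in\mathbf X$ the parent set $\mathbf Z_X$. We write $\mathrm{An}_{\mathbf X}$ for observed ancestors in $G_{\mathbf X}$. By (1),

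$$\mathrm{An}_{\mathbf X}(V)\subseteq\mathbf Z_V\cup\{V\},\quad\text{with equality if }V\in\mathbf X. \tag{2}$$

The *value* of $\mathbf X$ in an SCM is $\mu(\mathbf X)=\max_g\mathbb E_g[Y]$, where $g$ ranges over $\mathbf X$-policies.

**Conditional causal bandits.** Fix a nonempty family $\mathcal A$ of *admissible* intervention sets that is closed under taking subsets. An arm is an admissible set together with a policy for it. The agent knows $G$ and the conditioning sets, but not the SCM. The main example is
$$\mathcal A_K=\{\mathbf X\subseteq\mathbf V\setminus\{Y\}:|\mathbf X|\le K\},\qquad K\ge1.$$
The empty set is admissible because, under confounding, leaving the system alone can be strictly best.

## 3 Conditional-Intervention Superiority under Confounding

In this section we compare two intervention sets. We first define the comparison and then show how to read it from the graph.

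**Definition 1 (Superiority).** The set $\mathbf X$ is *superior* to $\mathbf W$, written $\mathbf X\succeq\mathbf W$, if $\mu(\mathbf X)\ge\mu(\mathbf W)$ in every SCM on $G$.

This is a preorder. To match a $\mathbf W$-policy, an agent controlling $\mathbf X$ can simulate part of the system and feed the results into the rest. The next definition collects the nodes that cannot be simulated.

**Definition 2 (Territory and Border).** The *territory* $\mathbf T(\mathbf X,\mathbf W)$ is the least set $\mathbf T\subseteq\mathbf V$ that contains $Y$ and is closed under two rules.

- **(T1)** If $P\in\mathrm{Pa}(\mathbf T)\setminus\mathbf X$, then $P\in\mathbf T$.
- **(T2)** Let $X\in\mathbf X\cap\mathrm{Pa}(\mathbf T)$ and $S\in\mathrm{An}_{\mathbf W}(X)\setminus\mathbf W$. If there is a chain $S\leftrightarrow T_1\leftrightarrow\dots\leftrightarrow T_k$ with $k\ge1$, all $T_i\in\mathbf T$ and $T_k\notin\mathbf Z_X$, then $S\in\mathbf T$.

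The *border* is $\mathbf B(\mathbf X,\mathbf W)=\mathrm{Pa}(\mathbf T)\setminus\mathbf T$. The pair $(\mathbf X,\mathbf W)$ is *clean* if $\mathbf T\cap(\mathbf X\cup\mathbf W)=\emptyset$.

Both rules are monotone in $\mathbf T$, so the least set exists. The chain in (T2) says that $S$ is confounded with a district of $\mathbf T$ that $X$ does not fully observe.

**Example 3.** Take $W\to X\to Y\leftarrow C$ with $X\leftrightarrow C$. If $C\in\mathbf Z_X$, the territory of $(\{X\},\{W\})$ is $\{Y,C\}$, and the pair is clean. If $C\notin\mathbf Z_X$, rule (T2) adds $X$, and the pair is not clean.

**Theorem 4 (Graphical Criterion for Superiority).** *Let $\mathbf W$ be an intervention set and let $0<\varepsilon<1$.*

1. *If $(\mathbf X,\mathbf W)$ is clean, then $\mathbf X\succeq\mathbf W$.*
2. *There is a single SCM with $Y\in\{0,1\}$ in which $\mu(\mathbf W)=1$, while $\mu(\mathbf X)\le\varepsilon$ for every $\mathbf X$ such that $(\mathbf X,\mathbf W)$ is not clean.*

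*In particular, $\mathbf X\succeq\mathbf W$ if and only if $(\mathbf X,\mathbf W)$ is clean.*

For part 1, the agent resamples the latent variables of each district of the territory, conditionally on the values observed there. It uses these samples to simulate the other nodes. Rule (T2) ensures that every observation arrives before it is needed.

Part 2 is harder, because the agent may misreport values or use one intervention to learn what it needs for another. We make each node added by (T2) sign its value with a latent key. The key is split along the chain $T_1,\dots,T_k$. The reward can verify the signature, but $X$ lacks the last share and cannot forge one. Appendices A and B give the proofs.

## 4 Graphical Characterization of the mGISS

**Goal.** We want to keep as little of $\mathcal A$ as possible while retaining an optimal arm in every SCM.

**Definition 5 (GISS and mGISS).** A family $\mathcal S\subseteq\mathcal A$ is a *GISS* if, in every SCM, it contains a maximizer of $\mu$ over $\mathcal A$. It is an *mGISS* if it ceases to be a GISS whenever a member is deleted or replaced by a proper subset.

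Simoes et al. require more of a GISS: each discarded choice must be inferior to one fixed retained choice. We will see that the two requirements agree.

**Intuition.** When $\mathbf X\succeq\mathbf W$, the simulation uses only the interventions on the border. The border is therefore a replacement for $\mathbf W$. We should keep $\mathbf W$ precisely when every such replacement is $\mathbf W$ itself. This is our main result.

**Theorem 6 (Characterization of the mGISS).** *For every graph $G$, precedence order and admissible family $\mathcal A$, the mGISS exists and is unique. It equals*

$$\mathrm{mGISS}(\mathcal A)=\{\mathbf W\in\mathcal A:\ \mathbf B(\mathbf X,\mathbf W)=\mathbf W\text{ for all }\mathbf X\in\mathcal A\text{ with }(\mathbf X,\mathbf W)\text{ clean}\}. \tag{3}$$

*Moreover:*

1. *A family $\mathcal S\subseteq\mathcal A$ is a GISS if and only if every admissible set has a superior in $\mathcal S$.*
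2. *For each $\mathbf W\in\mathrm{mGISS}(\mathcal A)$ and $0<\varepsilon<1$, there is an SCM with $Y\in\{0,1\}$ in which $\mu(\mathbf W)=1$. In this SCM, every other member of the mGISS, and every admissible set not containing $\mathbf W$, has value at most $\varepsilon$.*

Thus an agent that drops one member of the mGISS can suffer regret at least $1-\varepsilon$ in every round. In two cases, the quantifier over competing sets in (3) can be replaced by a direct condition on paths.

**Single-node interventions.** Here we need only the *observable* conditioning sets of Simoes et al., defined by

$$\mathrm{An}(X)\setminus\{X\}\subseteq\mathbf Z_X\subseteq\mathbf V\setminus\mathrm{De}(X),\qquad W\in\mathrm{An}(X)\Rightarrow\mathbf Z_W\subseteq\mathbf Z_X. \tag{4}$$

Every precedence order satisfies (4). Write $\mathbf Z_{\{W\}}=\mathbf Z_W$ and $\mathbf Z_\emptyset=\emptyset$.

**Definition 7 (Sealed Bottleneck).** Let $\mathbf W\subseteq\mathrm{An}(Y)\setminus\{Y\}$ have at most one element. A node $X\in\mathrm{An}(Y)\setminus(\mathbf W\cup\{Y\})$ is a *bottleneck* of $\mathbf W$ if it lies on every directed path from $\mathbf W$ to $Y$. Put

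$$\mathbf A=\mathrm{An}(\{Y\}\cup\mathbf Z_{\mathbf W}),\qquad \mathbf M=\{X\}\cup\big((\mathrm{De}(\mathbf W)\cap\mathrm{An}(X))\setminus\mathbf W\big).$$

Let $H$ be the subgraph of $G$ induced by $\mathbf U\cup(\mathbf A\setminus(\mathbf M\cup\mathbf W))$. The bottleneck is *sealed* if $\mathbf Z_X\cap H$ d-separates the latent parents of $\mathbf M$ from $Y$ in $H$.

**Theorem 8 (Single Nodes with Confounders).** *Assume (4). The mGISS of $\mathcal A_1$ is unique and consists of the sets $\mathbf W\in\mathcal A_1$ with $\mathbf W\subseteq\mathrm{An}(Y)$ that have no sealed bottleneck.*

*If the conditioning sets come from a precedence order, a bottleneck $X$ is sealed if and only if every district of $\mathbf A\setminus\mathbf W$ that meets $\mathbf M$ is contained in $\mathbf Z_X\cup\{X\}$.*

In an unconfounded graph, the latent parents of $\mathbf M$ are isolated in $H$, so all bottlenecks are sealed. The empty set is then discarded. By Menger's theorem, a proper ancestor of $Y$ has no bottleneck exactly when it is a parent of $Y$ or forms a $\Lambda$-structure. This is the main theorem of Simoes et al.

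**Example 9.** Take $W\to C\to X\to Y$ with $C\leftrightarrow Y$. Ignoring the confounder would leave only $\{X\}$. However, neither bottleneck of $\{W\}$ is sealed, and
$$\mathrm{mGISS}(\mathcal A_1)=\{\{W\},\{X\}\}.$$
The territory of $(\{W,X\},\mathbf W')$ is $\{Y\}$ if $C\in\mathbf W'$ and $\{Y,C\}$ otherwise. Hence $\{W,X\}$ is superior to every set $\mathbf W'$. No proper subset has this property, so
$$\mathrm{mGISS}(\mathcal A_2)=\{\{W,X\}\}.$$
The intervention on $W$ matters although $X$ blocks its effect on $Y$. It controls what $C$ reveals about the confounder.

**Several nodes without confounders.** In this case the $\Lambda$-structure has a direct analogue.

**Definition 10 (Fan).** Let $W\in\mathbf W\setminus\mathrm{Pa}(Y)$. A *$k$-fan of $\mathbf W$ at $W$* consists of $k$ directed paths from $\mathbf W$ to $\mathrm{Pa}(Y)$, no two of which share a node other than $W$. Paths with one node are allowed.

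**Theorem 11 (Budgets without Confounders).** *Let $G$ be unconfounded and let $d=|\mathrm{Pa}(Y)|$. Then $\mathbf W\in\mathrm{mGISS}(\mathcal A_K)$ if and only if $|\mathbf W|=\min(K,d)$ and $\mathbf W$ has a $(K+1)$-fan at each node of $\mathbf W\setminus\mathrm{Pa}(Y)$.*

*For every $1\le K<d$, the nodes that occur in these sets are exactly the parents of $Y$ and the nodes that form a $\Lambda$-structure.*

## 5 Algorithms to Find the mGISS

Algorithm 1 computes a territory and its border. Running it on all admissible pairs evaluates (3).

> **Algorithm 1: Territory**
>
> **Input:** $G$, $Y$, $\lhd$, and intervention sets $\mathbf X,\mathbf W$.
>
> 1. Set $\mathbf T\leftarrow\{Y\}$.
> 2. Add $\mathrm{Pa}(\mathbf T)\setminus\mathbf X$ to $\mathbf T$, and compute the districts of $\mathbf T$.
> 3. For each $X\in\mathbf X\cap\mathrm{Pa}(\mathbf T)$, add every node of $\mathrm{An}_{\mathbf W}(X)\setminus\mathbf W$ that shares a latent parent with a district not contained in $\mathbf Z_X$.
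> 4. If steps 2 and 3 changed $\mathbf T$, return to step 2.
> 5. Output $\mathbf T$ and $\mathrm{Pa}(\mathbf T)\setminus\mathbf T$.

Suppose that $\lhd$ is given as the transitive closure of a DAG. Let $m$ be the total number of edges in that DAG and in $G$, including those out of latent nodes.

**Theorem 12 (Running Times).**

1. *Superiority is decidable in polynomial time. For fixed $K$, $\mathrm{mGISS}(\mathcal A_K)$ is computable in time $O(n^{2K+1}m)$.*
2. *$\mathrm{mGISS}(\mathcal A_1)$ is computable in time $O(nm)$.*
3. *In an unconfounded graph, membership in $\mathrm{mGISS}(\mathcal A_K)$ is decidable with at most $K$ maximum-flow computations.*

An exponent that grows with $K$ is unavoidable in part 1. Give $Y$ exactly $K+1$ parents, and make every other node a root pointing to all of them. By Theorem 11, all $\binom{n-K-2}{K}$ sets of $K$ roots belong to the mGISS.

Unless P = NP, the fan condition has no efficiently checkable extension to confounded graphs.

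**Theorem 13 (Hardness).** *Given $G$, $Y$, $K$ and $\mathbf W$, deciding whether $\mathbf W\in\mathrm{mGISS}(\mathcal A_K)$ is coNP-complete. This holds even if $\mathbf Z_X=\mathrm{An}(X)\setminus\{X\}$ for all $X$ and each latent node has at most two children.*

## 6 Related Work

The closest work is Simoes et al. (2026), from which we take the problem, the superiority relation and the term mGISS. For hard interventions, Lee and Bareinboim (2018, 2019) characterize the possibly-optimal intervention sets under confounding and non-manipulability. Later work treats Markov equivalence and counterfactual actions (Park and Lee, 2026) and multiple rewards (Elahi et al., 2026). Our territory and border are modeled on those of Lee and Bareinboim (2018). Ours depend on two intervention sets and on what each decision observes.

Lee and Bareinboim (2020) let the agent choose its contexts and derive sufficient conditions for one policy scope to dominate another. We follow Simoes et al. in fixing the contexts. Our subject is the competition between intervention sets under a budget. To our knowledge, this problem had not been characterized with confounders or with $K>1$.

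Kumor et al. (2021) give a complete criterion for a totally ordered sequence of actions to imitate the unintervened reward distribution. This is a close antecedent of Theorem 4 for $\mathbf W=\emptyset$ and a total order. Theorem 4 compares the optimal values of two arbitrary sets and allows decisions that cannot observe each other.

Several proof ideas come from earlier work. The factorization over districts in Appendix A is that of Tian and Pearl (2002). Parity constructions along active paths appear in Lee and Bareinboim (2020), Everitt et al. (2021) and Kumor et al. (2021). Van Merwijk et al. (2022) force a decision to forward a value by revealing one entry of a random table; see also Carey et al. (2024). Our signatures combine these two devices and are one-time authentication codes in the sense of Wegman and Carter (1981). The cuts behind Theorem 11 are the closest sets of Kratsch and Wahlström (2012), which are related to the important separators of Marx (2006).

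## 7 Discussion and Conclusion

We have characterized the minimal search space of conditional causal bandits with arbitrary latent confounding and an arbitrary intervention budget. It can be computed before learning begins and passed to any bandit algorithm. Our results are theoretical, and we have not measured the amount of pruning on benchmark graphs.

Two limitations remain. First, minimality is relative to all finite SCMs, and our separating models use large ranges. If the ranges are prescribed, the mGISS still contains an optimal choice, but further pruning may be possible. Second, for $K>1$ the conditioning sets must come from a precedence order. We do not treat agents that observe a variable without observing all of its predecessors.

## References

- R. Carey, S. Lee and R. J. Evans. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883, 2024.
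- M. Q. Elahi, M. Ghasemi and M. Kocaoglu. Multi-objective causal bandits: Minimal intervention space and policy-level learning. arXiv:2611.19634, 2026.
- T. Everitt, R. Carey, E. Langlois, P. Ortega and S. Legg. Agent incentives: A causal perspective. *AAAI*, 2021.
- S. Kratsch and M. Wahlström. Representative sets and irrelevant vertices: New tools for kernelization. *FOCS*, 2012.
- D. Kumor, J. Zhang and E. Bareinboim. Sequential causal imitation learning with unobserved confounders. *NeurIPS*, 2021.
- F. Lattimore, T. Lattimore and M. D. Reid. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016.
- S. Lee and E. Bareinboim. Structural causal bandits: Where to intervene? *NeurIPS*, 2018.
- S. Lee and E. Bareinboim. Structural causal bandits with non-manipulable variables. *AAAI*, 2019.
- S. Lee and E. Bareinboim. Characterizing optimal mixed policies: Where to intervene and what to observe. *NeurIPS*, 2020.
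- D. Marx. Parameterized graph separation problems. *Theoretical Computer Science* 351, 2006.
- M. W. Park and S. Lee. Generalizing causal decision-making: Markov equivalence, transportability and counterfactuals. arXiv:2611.14066, 2026.
- J. Pearl. *Causality*, second edition. Cambridge University Press, 2009.
- R. D. Shachter. Bayes-ball: The rational pastime. *UAI*, 1998.
- F. N. F. Q. Simoes, I. Feigenbaum, M. Dastani and T. van Ommen. The minimal search space for conditional causal bandits. *UAI*, 2026. arXiv:2502.06577.
- J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.
- C. van Merwijk, R. Carey and T. Everitt. A complete criterion for value of information in soluble influence diagrams. *AAAI*, 2022.
- M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences* 22, 1981.

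# Supplementary Material

## A Clean Pairs Are Superior

**Proof of Theorem 4, part 1.** Let $\mathbf T$ and $\mathbf B$ be the territory and border of a clean pair $(\mathbf X,\mathbf W)$. By (T1), $\mathbf B\subseteq\mathbf X$. Fix an SCM and a $\mathbf W$-policy $h$. We construct a random $\mathbf X$-policy that gives $Y$ the same distribution as $h$ does.

*The distribution under $h$.* For a district $\mathbf D$ of $\mathbf T$, let $\mathbf U_{\mathbf D}$ be the latent nodes with a child in $\mathbf D$. These sets are pairwise disjoint. Let $\mathbf U_0$ be the remaining latent nodes.

For an assignment $a$ to $\mathbf T\cup\mathbf B$, let $E_{\mathbf D}(a)$ be the event that, for every $V\in\mathbf D$, the mechanism $f_V$ returns $a_V$ when its observed parents are set according to $a$. This event concerns only $\mathbf U_{\mathbf D}$. It depends on $a$ only through $\mathbf D\cup\mathrm{Pa}(\mathbf D)$.

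Given latent values $u$, hold $\mathbf T$ fixed at $a_{\mathbf T}$ and evaluate the other nodes. Use $h$ on $\mathbf W$ and the original mechanisms elsewhere. Call the result $\sigma(a,u)$.

We have $\mathbf T\cap\mathbf W=\emptyset$ and $\mathrm{Pa}(\mathbf T)\subseteq\mathbf T\cup\mathbf B$, and an acyclic system has a unique solution. Therefore, under $h$, the set $\mathbf T\cup\mathbf B$ takes the value $a$ exactly when all $E_{\mathbf D}(a)$ occur and $\sigma_{\mathbf B}(a,\mathbf U)=a_{\mathbf B}$. Hence

$$\Pr\nolimits_h(a)=\prod_{\mathbf D}\Pr(E_{\mathbf D}(a))\cdot\Pr\Big(\sigma_{\mathbf B}(a,\mathbf U)=a_{\mathbf B}\ \Big|\ \bigcap_{\mathbf D}E_{\mathbf D}(a)\Big), \tag{5}$$

where the right side is zero if the product is zero.

*The random policy.* Draw a seed $\omega$, independent of $\mathbf U$, with the following independent components:

- a copy of $\mathbf U_0$;
- for each district $\mathbf D$ and each assignment to $\mathbf D\cup\mathrm{Pa}(\mathbf D)$, a sample of $\mathbf U_{\mathbf D}$ conditioned on the corresponding event $E_{\mathbf D}$. If that event is null, use any fixed value.

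Let $u^\omega(a)$ consist of the copy of $\mathbf U_0$ and the samples indexed by $a$. For fixed $a$, its law is that of $\mathbf U$ given $\bigcap_{\mathbf D}E_{\mathbf D}(a)$, provided that this event is not null. For $X\in\mathbf B$, define
$$g^\omega_X(a)=\sigma_X(a,u^\omega(a)).$$
Set the nodes of $\mathbf X\setminus\mathbf B$ to constants.

We check that $g_X^\omega$ reads only $\mathbf Z_X$. The value $\sigma_X(a,u)$ uses $a$ only on $\mathbf T\cap\mathrm{An}_{\mathbf W}(X)$, which lies in $\mathbf Z_X$ by (2). It uses a latent variable only if that variable has a child $S\in\mathrm{An}_{\mathbf W}(X)\setminus(\mathbf W\cup\mathbf T)$. Suppose that such a variable lies in $\mathbf U_{\mathbf D}$. Since $S\notin\mathbf T$, closure under (T2) forces $\mathbf D\subseteq\mathbf Z_X$. Then (1) gives $\mathrm{Pa}(\mathbf D)\subseteq\mathbf Z_X$. So $X$ observes the index of every sample that it needs.

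*The distribution under $g^\omega$.* Since $\mathbf T\cap\mathbf X=\emptyset$, the nodes of $\mathbf T$ keep their mechanisms. Together with the policies on $\mathbf B$, they form an acyclic system that reads no other observed node. This system takes the value $a$ exactly when all $E_{\mathbf D}(a)$ occur and $\sigma_{\mathbf B}(a,u^\omega(a))=a_{\mathbf B}$. By independence of $\omega$ and $\mathbf U$, the probability of this event is (5).

As $Y\in\mathbf T$, the average of $\mathbb E_{g^\omega}[Y]$ over $\omega$ equals $\mathbb E_h[Y]$. Some fixed $\omega$ does at least as well as the average. ∎

## B Separating Models for Pairs That Are Not Clean

In this appendix, variables take tuples as values, and we call their coordinates *registers*. Until the last step, $Y$ may also be a tuple.

**Definition 14 (Test).** A *$\delta$-test on $\mathbf S\subseteq\mathbf V$* for $(\mathbf X,\mathbf W)$ consists of an SCM, a $\mathbf W$-policy $h$ and a Boolean function $\varphi$ of the values of $\mathbf S$. We require $\Pr_h(\varphi=1)=1$, and $\Pr_g(\varphi=1)\le\delta$ for every $\mathbf X$-policy $g$.

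### B.1 Adding Registers

An *extension* of an SCM adds new registers subject to three conditions.

- The new latent registers are independent of the old ones.
- The old registers are generated from old registers exactly as before.
- The new registers of an observed node are functions of its own old value, the values of its observed parents, and the new registers of its latent parents.

**Lemma 15 (Extensions Do Not Help the Agent).** *Fix an $\mathbf X$-policy $g'$ in an extension, and fix the new latent registers. There is an $\mathbf X$-policy $g$ in the original SCM that produces the same old registers for every value of the old latent registers.*

*Proof.* We claim that the new registers of each $V$ are a fixed function of the old registers on $\mathbf Z_V\cup\{V\}$. Use induction along $\lhd$. For $V\notin\mathbf X$, the claim follows from the third condition and (1). For $V\in\mathbf X$, it follows from (1) because $g'_V$ reads only $\mathbf Z_V$.

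Substitute these functions into the old coordinate of $g'_X$. By (1), the result $g_X$ reads only old registers on $\mathbf Z_X$. The old registers under $g'$ satisfy the same acyclic equations as the original variables under $g$. ∎

To *relay* a register along a directed path of $G_{\mathbf W}$, give each later node on the path a new register. A node outside $\mathbf W$ copies its predecessor's register through its mechanism. At a node in $\mathbf W$, the mechanism writes a constant, and we extend $h$ to do the copying. A node with several roles receives a separate register for each role.

### B.2 Building a Test

**Lemma 16 (Existence of Tests).** *If $(\mathbf X,\mathbf W)$ is not clean, it has an $\varepsilon$-test on $\{Y\}$ for every $\varepsilon>0$.*

*Proof.* Generate the territory one node at a time, as $Y=V_0,V_1,\dots$, and stop at the first node $V_r\in\mathbf X\cup\mathbf W$. Write $\mathbf S_j=\{V_0,\dots,V_j\}$. The nodes of $\mathbf S_{r-1}$ keep their mechanisms under both interventions.

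Fix an integer $q\ge2$. We first build a $(1/q)$-test on $\mathbf S_{r-1}$. Then, for $j=r-1,\dots,1$, we turn a $\delta$-test on $\mathbf S_j$ into a $(\delta+1/q)$-test on $\mathbf S_{j-1}$. Choosing $q\ge n/\varepsilon$ will prove the lemma.

*The signature construction.* Suppose that $S=V_j$ was added by (T2). Then $S\notin\mathbf W$, and there are:

- a node $X\in\mathbf X$ with a child $C\in\mathbf S_{j-1}$;
- a directed path from $S$ to $X$ in $G_{\mathbf W}$, possibly trivial;
- a chain $S=T_0\leftrightarrow T_1\leftrightarrow\dots\leftrightarrow T_k$ with $T_1,\dots,T_k\in\mathbf S_{j-1}$ and $T_k\notin\mathbf Z_X$.

Since $T_k\notin\mathbf X$, we also have $T_k\ne X$. Let $L_i$ be a common latent parent of $T_{i-1}$ and $T_i$. Given an SCM in which $S$ has range $R$, extend it as follows.

1. Each $L_i$ receives an independent, uniformly random function $\kappa_i\colon R\to\mathbb Z_q$.
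2. For $1\le i<k$, the node $T_i$ stores $\Delta_i=\kappa_i-\kappa_{i+1}$. The node $T_k$ stores $\kappa_k$.
3. The node $S$ stores $(s,\kappa_1(s))$, where $s$ is its old value.
4. This pair is relayed from $S$ to $X$, and from $X$ to $C$.

Let $(s',t')$ be the pair stored at $C$. Call it *valid* if $t'=\kappa_1(s')$. Under either intervention, the registers in step 2 sum to $\kappa_1$. Validity can therefore be checked from the values of $\mathbf S_{j-1}$. Under the extended policy $h$, the pair is valid and $s'=s$.

Now fix any $\mathbf X$-policy. Condition on the old latent registers and on $\Delta_1,\dots,\Delta_{k-1}$. The function $\kappa_1$ remains uniform and is the only randomness left. It enters the observed variables directly only through $T_k$ and through the mechanism of $S$. The set $\mathbf Z_X\cup\{X\}$ contains all its observed ancestors in $G_{\mathbf X}$ and does not contain $T_k$. Also, $C$ copies its pair from $X$. We draw two conclusions.

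- **(a)** If $S\in\mathbf X$, its mechanism is not used. Then $(s',t')$ is determined by the conditioning, and it is valid with probability $1/q$.
- **(b)** If $S\notin\mathbf X$, then $s$ is determined by the conditioning, because $\mathbf Z_S\subseteq\mathbf Z_X$ contains neither $S$ nor $T_k$. The pair $(s',t')$ is then a function of $\kappa_1(s)$. The other entries of $\kappa_1$ are uniform and independent of this one. Hence the probability that the pair is valid and $s'\ne s$ is at most $1/q$.

*The initial test.* If $V_r$ was added by (T1), then $V_r\in\mathbf W\setminus\mathbf X$, and it has a child $C\in\mathbf S_{r-1}$. Let the mechanism of $V_r$ output $0$, let $h$ set it to $1$, and let $C$ copy it. Checking $C=1$ is a $0$-test.

If $V_r$ was added by (T2), then $V_r\in\mathbf X\setminus\mathbf W$. Apply the signature construction to the SCM in which all ranges are singletons. By (a), checking validity is a $(1/q)$-test.

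*The inductive step.* Take a $\delta$-test on $\mathbf S_j$ with function $\varphi$, where $1\le j<r$. By Lemma 15, in any extension and under any $\mathbf X$-policy, $\varphi$ accepts the old registers with probability at most $\delta$.

If $V_j$ was added by (T1), let one of its children in $\mathbf S_{j-1}$ store a copy of it. The copy is correct under both interventions. Evaluating $\varphi$ with the copy in place of $V_j$ gives a $\delta$-test on $\mathbf S_{j-1}$.

If $V_j$ was added by (T2), apply the signature construction. Accept if the pair is valid and $\varphi$ accepts with $s'$ in place of $V_j$. This happens almost surely under $h$. Under an $\mathbf X$-policy, acceptance implies that $\varphi$ accepts the true old registers, or that the pair is valid with $s'\ne s$. Since $V_j\notin\mathbf X$, conclusion (b) bounds the total probability by $\delta+1/q$. ∎

### B.3 One Model for All Competitors

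**Lemma 17 (Combining Tests).** *Fix $\mathbf W$ and a family $\mathcal F$ such that $(\mathbf X,\mathbf W)$ has an $\varepsilon$-test on $\{Y\}$ for each $\mathbf X\in\mathcal F$. There is an SCM with $Y\in\{0,1\}$ in which $\mu(\mathbf W)=1$ and $\mu(\mathbf X)\le\varepsilon$ for all $\mathbf X\in\mathcal F$. If all these sets have at most one element, (4) suffices in place of a precedence order.*

*Proof.* Run the SCMs of the tests independently in parallel. Let $h$ act factor by factor, and let $\varphi$ be the conjunction of their functions. Then $\varphi=1$ almost surely under $h$.

Fix $\mathbf X\in\mathcal F$ and an $\mathbf X$-policy. The product is an extension of the factor belonging to $\mathbf X$. By Lemma 15, that factor accepts with probability at most $\varepsilon$.

In the single-node case, (4) gives the same bound. Indeed, $\mathbf Z_X$ contains no descendant of $X$, so its registers in the other factors depend only on the latent variables of those factors. Fixing these variables leaves a policy for the factor belonging to $\{X\}$. For $\mathbf X=\emptyset$, the bound is immediate.

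Finally, replace $f_Y$ by $\varphi\circ f_Y$. Any mechanism or component of $h$ that read the old $Y$ now reads a fixed dummy value. By acyclicity, these readers cannot affect $Y$ under any intervention. ∎

Lemmas 16 and 17 prove part 2 of Theorem 4. ∎

## C Proofs for the Minimal Globally Interventionally Superior Set

### C.1 The General Characterization

Call two admissible sets *equivalent* if each is superior to the other. An equivalence class is *maximal* if no admissible set outside it is superior to its members.

**Lemma 18 (Maximal Classes).** *Suppose that, for each admissible $\mathbf W$, some SCM satisfies $\mu(\mathbf X)<\mu(\mathbf W)$ for all admissible $\mathbf X\not\succeq\mathbf W$. Then $\mathcal S$ is a GISS if and only if every admissible set has a superior in $\mathcal S$. If, in addition, each maximal class has a least member under inclusion, these members form the unique mGISS.*

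*Proof.* A family containing a superior of each admissible set is a GISS. If $\mathbf W$ has no superior in $\mathcal S$, the SCM associated with $\mathbf W$ shows that $\mathcal S$ is not a GISS.

By finiteness, a family is therefore a GISS exactly when it meets every maximal class. No member can be deleted exactly when the family has one member in each maximal class and no others. In that case, no member can be replaced by a proper subset exactly when each is least in its class. ∎

**Lemma 19 (Borders).** *Let $(\mathbf X,\mathbf W)$ be clean, with territory $\mathbf T$ and border $\mathbf B$.*

1. *$\mathbf B\subseteq\mathbf X$ and $\mathbf B\succeq\mathbf W$.*
2. *If $\mathbf W\succeq\mathbf X$, then $\mathbf B\subseteq\mathbf W$.*
3. *If $\mathbf B=\mathbf W$, then $\mathbf W\succeq\mathbf X$.*

*Proof.* (1) The inclusion follows from (T1). The set $\mathbf T$ is closed under both rules for $(\mathbf B,\mathbf W)$ and avoids $\mathbf B\cup\mathbf W$. That pair is therefore clean.

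(2) By Theorem 4, $\mathbf T'=\mathbf T(\mathbf W,\mathbf X)$ also avoids $\mathbf X\cup\mathbf W$. We show that $\mathbf I=\mathbf T\cap\mathbf T'$ is closed under the rules for $(\mathbf X,\mathbf W)$.

Let $P\in\mathrm{Pa}(\mathbf I)$. If $P\notin\mathbf X$, then $P\in\mathbf T$, so $P\notin\mathbf W$, and so $P\in\mathbf T'$. This proves closure under (T1). If $P\in\mathbf X$, then $P\notin\mathbf T'$, and (T1) for $\mathbf T'$ gives $P\in\mathbf W$. Thus
$$\mathbf X\cap\mathrm{Pa}(\mathbf I)\subseteq\mathbf W. \tag{6}$$

Consider an instance of (T2) for $\mathbf I$, with nodes $X$ and $S$. By (6), $X\in\mathbf X\cap\mathbf W$, so (2) gives $\mathrm{An}_{\mathbf W}(X)=\mathrm{An}_{\mathbf X}(X)$. Closure of $\mathbf T$ gives $S\in\mathbf T$, and hence $S\notin\mathbf X$. The same chain is now an instance of (T2) for $(\mathbf W,\mathbf X)$, so $S\in\mathbf T'$.

Thus $\mathbf I$ is closed, and minimality gives $\mathbf I=\mathbf T$. Now (6) gives $\mathbf B\subseteq\mathbf W$.

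(3) Here $\mathbf W\subseteq\mathbf X$. For $W\in\mathbf W$, (2) gives
$$\mathrm{An}_{\mathbf X}(W)\setminus\mathbf X\subseteq\mathrm{An}_{\mathbf W}(W)\setminus\mathbf W.$$
So $\mathbf T$ is closed under (T2) for $(\mathbf W,\mathbf X)$. It is closed under (T1) for this pair because its border is $\mathbf W$. Hence $(\mathbf W,\mathbf X)$ is clean. ∎

**Proof of Theorem 6.** Let $\mathbf W$ be an inclusion-minimal member of a maximal class, and let $\mathbf X\succeq\mathbf W$ be admissible. Maximality gives $\mathbf W\succeq\mathbf X$. By Lemma 19, the border $\mathbf B$ of $(\mathbf X,\mathbf W)$ satisfies $\mathbf B\subseteq\mathbf X\cap\mathbf W$ and $\mathbf B\succeq\mathbf W$.

Since $\mathcal A$ is closed under subsets, $\mathbf B$ is admissible and lies in the same class. Minimality gives $\mathbf B=\mathbf W$, so $\mathbf W\subseteq\mathbf X$. Thus $\mathbf W$ is least in its class and belongs to the right side of (3).

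Conversely, let $\mathbf W$ belong to the right side of (3). By parts 1 and 3 of Lemma 19, every admissible $\mathbf X\succeq\mathbf W$ contains $\mathbf W$ and is equivalent to it. So $\mathbf W$ is the least member of a maximal class.

Theorem 4 supplies the first hypothesis of Lemma 18. That lemma now gives uniqueness, formula (3) and part 1. For part 2, none of the competing sets listed there is superior to $\mathbf W$, so part 2 of Theorem 4 applies. ∎

### C.2 Single-Node Interventions

This subsection assumes only (4). We use two standard facts. First, d-separation implies conditional independence (Pearl, 2009). Second, two nodes outside $\mathbf Z$ are d-connected given $\mathbf Z$ exactly when an *active walk* joins them (Shachter, 1998). This is a walk whose collider occurrences lie in $\mathbf Z$ and whose other occurrences lie outside $\mathbf Z$.

We keep the notation of Definition 7. Write $\mathbf Z=\mathbf Z_X\cap H$, and let $\mathbf U_{\mathbf M}$ be the latent parents of $\mathbf M$.

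**Lemma 20 (Sealed Bottlenecks Are Superior).** *If $X$ is a sealed bottleneck of $\mathbf W$, then $\{X\}\succeq\mathbf W$.*

*Proof.* By (4), no descendant of $\mathbf W$ is an ancestor of $\mathbf Z_{\mathbf W}$. Every descendant of $\mathbf W$ in $\mathbf A$ is therefore an ancestor of $Y$.

We claim that $X$ is the only node of $\mathbf M\cup\mathbf W$ with a child in $H$. Let $P\ne X$ lie in $\mathbf M\cup\mathbf W$ and have a child $N\in\mathbf A$. Some directed path from $\mathbf W$ to $Y$ uses $P\to N$. It contains $X$ after $P$, since $P$ is a proper ancestor of $X$. Hence $N\in\mathbf M$, which proves the claim.

Fix an SCM. By the claim, holding $X$ at a value $x$ defines an SCM on $H$. Let $Y_x$ be its reward. The values of $\mathbf Z$ do not depend on $x$, since $\mathbf Z$ contains no descendant of $X$. As the bottleneck is sealed, $Y_x$ is independent of $\mathbf U_{\mathbf M}$ given $\mathbf Z$.

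Let $X^h$ be the value of $X$ under a $\mathbf W$-policy $h$. By (4), both $\mathbf Z_{\mathbf W}$ and $\mathrm{Pa}(\mathbf M)\setminus(\mathbf M\cup\mathbf W)$ lie in $\mathbf Z$. So $X^h$ is a function of $\mathbf Z$ and $\mathbf U_{\mathbf M}$. The reward under $h$ is $Y_{X^h}$, and

$$\mathbb E_h[Y]=\mathbb E\Big[\sum_x\Pr(X^h=x\mid\mathbf Z)\,\mathbb E[Y_x\mid\mathbf Z]\Big]\le\mathbb E\Big[\max_x\mathbb E[Y_x\mid\mathbf Z]\Big]\le\mu(\{X\}).$$

The last inequality holds because $\mathbf Z\subseteq\mathbf Z_X$. ∎

**Lemma 21 (Unsealed Bottlenecks Fail a Test).** *If $X$ is a bottleneck of $\mathbf W$ that is not sealed, then $(\{X\},\mathbf W)$ has a $(1/q)$-test on $\{Y\}$ for every $q\ge2$.*

*Proof.* Take an active walk in $H$ from some $L\in\mathbf U_{\mathbf M}$ to $Y$. The node $L$ has no parents, and $Y$ has no children in $H$. The walk therefore splits into directed segments as

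$$L=F_1\rightsquigarrow C_1\leftsquigarrow F_2\rightsquigarrow\dots\rightsquigarrow C_{k-1}\leftsquigarrow F_k\rightsquigarrow Y.$$

Give each $F_i$ an independent uniform $\kappa_i\in\mathbb Z_q$, using its private noise if it is observed. Copy $\kappa_i$ along the adjacent segments, with a separate register for each occurrence of a node. The collider $C_i$ stores only $\Delta_i=\kappa_i-\kappa_{i+1}$, and $Y$ stores $\kappa_k$. Call the registers at non-collider occurrences *hidden*. They all lie outside $\mathbf Z_X\cup\{X\}\cup\mathbf W$.

Each $C_i$ lies in $\mathbf A$, so it has a directed path to $Y$ in $G_{\mathbf W}$. Relay $\Delta_i$ along such a path.

Choose a child $S\in\mathbf M$ of $L$. If $S=X$, its mechanism stores $\kappa_1$ in a new register. Otherwise $\mathbf W=\{W\}$. In that case, give $W$ a flag that its mechanism sets to $0$ and that $h$ sets to $1$. Relay the flag to $S$. Let $S$ store $\kappa_1$ if the flag is $1$, and store $0$ otherwise. In both cases, relay this register of $S$ to $Y$.

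The test checks that the relayed value from $S$, minus the relayed values of the $\Delta_i$, equals the hidden register $\kappa_k$ of $Y$. This always holds under $h$.

Under an $\{X\}$-policy, $S$ does not store $\kappa_1$ through its mechanism. Either $S=X$ and the mechanism is replaced, or the flag is $0$ because its path avoids $X$. The policy reads no hidden register. By induction along $G_{\{X\}}$, every observed register that is not hidden is a function of $\Delta_1,\dots,\Delta_{k-1}$. Since $\kappa_k$ is uniform and independent of these differences, the check succeeds with probability $1/q$. ∎

**Proof of Theorem 8.** A singleton outside $\mathrm{An}(Y)$ has the same value as $\emptyset$ in every SCM. It therefore suffices to compare distinct sets $\mathbf X,\mathbf W\in\mathcal A_1$ contained in $\mathrm{An}(Y)$.

If $\mathbf X$ contains no bottleneck of $\mathbf W$, then $\mathbf W=\{W\}$, and some directed path from $W$ to $Y$ avoids $\mathbf X$. Let the mechanism of $W$ output $0$, let $h$ set it to $1$, and copy this value along the path. This gives a $0$-test.

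Together with Lemmas 20, 21 and 17, this shows that $\mathbf X\succeq\mathbf W$ exactly when $\mathbf X$ consists of a sealed bottleneck of $\mathbf W$. It also gives the first hypothesis of Lemma 18.

A bottleneck of $\{W\}$ is a proper descendant of $W$, and $\emptyset$ contains no bottleneck. So no two of these sets are equivalent. The only class that can have several members consists of $\emptyset$ and the singletons outside $\mathrm{An}(Y)$. Lemma 18 now gives the first assertion.

For the second assertion, assume a precedence order. The set $\mathbf Z_X\cup\{X\}$ is closed under ancestors and contains $\mathbf M\cup\mathbf W\cup\mathbf Z_{\mathbf W}$.

Suppose that a district of $\mathbf A\setminus\mathbf W$ meets $\mathbf M$ and is not contained in $\mathbf Z_X\cup\{X\}$. In it, take a shortest $\leftrightarrow$-chain from $\mathbf M$ to a node $N\notin\mathbf Z_X\cup\{X\}$. Its inner nodes lie in $\mathbf Z$. The node $N$ is an ancestor of $Y$, and a directed path from $N$ to $Y$ avoids $\mathbf Z_X\cup\{X\}$. Insert the latent parents into the chain, remove its first node, and append this path. The result is an active walk from $\mathbf U_{\mathbf M}$ to $Y$.

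Conversely, follow such an active walk. Whenever it enters $\mathbf Z$, its next node is a parent that lies outside $\mathbf Z$. This parent is latent, since $\mathbf Z$ contains all its observed parents in $H$. Hence the first observed node of the walk outside $\mathbf Z$ is joined to $\mathbf M$ by a $\leftrightarrow$-chain in $\mathbf A\setminus\mathbf W$. That node exists because $Y\notin\mathbf Z$, and it lies outside $\mathbf Z_X\cup\{X\}$. ∎

### C.3 Budgets without Confounders

**Proof of Theorem 11.** Rule (T2) never applies. The territory consists of the nodes with a directed path to $Y$ that avoids $\mathbf X$. So $\mathbf X\succeq\mathbf W$ exactly when $\mathbf X$ meets every directed path from $\mathbf W$ to $\mathrm{Pa}(Y)$, including paths with one node.

If $K\ge d$, then $\mathrm{Pa}(Y)$ is admissible, is superior to every set, and is contained in each of its superiors. The mGISS is therefore $\{\mathrm{Pa}(Y)\}$. This agrees with the statement, since the paths of a fan end at distinct parents and no $(K+1)$-fan exists.

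Let $K<d$. If $|\mathbf W|<K$, adding a missing parent of $Y$ gives a strictly superior admissible set. So members of the mGISS have size $K$. A set $\mathbf W$ of size $K$ is the least member of a maximal class exactly when every admissible superior contains it, since such a superior must then equal $\mathbf W$.

Every superior contains $\mathbf W\cap\mathrm{Pa}(Y)$. For $W\in\mathbf W\setminus\mathrm{Pa}(Y)$, give $W$ infinite capacity and every other node capacity one. Apply the integral max-flow min-cut theorem from $\mathbf W$ to $\mathrm{Pa}(Y)$. It shows that a $(K+1)$-fan at $W$ exists exactly when no superior of size at most $K$ omits $W$. This proves the characterization.

In a $(K+1)$-fan at $W$, the paths that avoid $W$ start at distinct nodes of $\mathbf W\setminus\{W\}$. At least two paths therefore contain $W$, and their parts from $W$ onward form a $\Lambda$-structure.

Conversely, any $K$ parents of $Y$ form a member of the mGISS. If a non-parent $W$ forms a $\Lambda$-structure, stop each of its two paths at the first parent of $Y$. Add to $W$ any $K-1$ of the other $d-2$ parents. The resulting set has a $(K+1)$-fan at $W$. ∎

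## D Algorithmic Proofs

**Proof of Theorem 12.** (1) Algorithm 1 applies only (T1) and (T2), and stops when neither adds a node. It therefore returns the territory after at most $n$ rounds. If both sets have size at most $K$, the graph $G_{\mathbf W}$ has at most $m+Kn$ edges, and a round takes $O(K)$ graph searches. Since $m\ge n$ and there are at most $n^{2K}$ admissible pairs, the claims follow.

(2) We use the district condition of Theorem 8. For $\mathbf W=\emptyset$, checking each candidate bottleneck takes time $O(m)$. It remains to handle each $\mathbf W=\{W\}$ in time $O(m)$.

Topologically order the subgraph induced by $\mathrm{De}(W)\cap\mathrm{An}(Y)$. Every edge of this subgraph lies on a path from $W$ to $Y$. An inner node is therefore a bottleneck exactly when no edge jumps over it in the order. One sweep finds the bottlenecks $X_1\lhd\dots\lhd X_k$.

Let $\ell(V)$ be the least $i$ with $V\in\mathbf Z_{X_i}\cup\{X_i\}$, or $\infty$ if there is none. These sets are nested, so successive backward searches compute all levels in time $O(m)$. Compute the districts of $\mathbf A\setminus\{W\}$, and let $\ell^*(V)$ be the largest level in the district of $V$.

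Every node of $\mathrm{De}(W)\cap\mathrm{An}(Y)$ is an ancestor or a descendant of $X_i$. So the set $\mathbf M$ for $X_i$ consists of the nodes $V\ne W$ in this subgraph with $\ell(V)\le i$. The bottleneck $X_i$ is sealed exactly when all of them satisfy $\ell^*(V)\le i$. Prefix maxima check this for all $i$ in time $O(n)$.

(3) Use the flows from the proof of Theorem 11. ∎

**Proof of Theorem 13.** By (3), non-membership of an admissible $\mathbf W$ is certified by an admissible $\mathbf X$ for which $(\mathbf X,\mathbf W)$ is clean and has border different from $\mathbf W$. The problem is therefore in coNP.

For hardness, take an instance of Independent Set: a graph $F$ on $\{1,\dots,p\}$ and an integer $1\le k\le p$. Put $K=2p-k$. The observed nodes are $Y$, the nodes of $\mathbf W=\{W_1,\dots,W_K\}$, and $A_i,B_i,C_i$ for $1\le i\le p$. Add the edges

- $W_l\to A_i$ for all $l$ and $i$;
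- $A_i\to B_i\to Y$ and $A_i\to C_i\to Y$ for all $i$;
- $B_j\to B_i$ and $B_j\to C_i$ for all $j<i$.

For each edge $\{j,i\}$ of $F$ with $j<i$, add a latent node with children $A_i$ and $B_j$. Let each conditioning set consist of the proper ancestors. We show that $\mathbf W\notin\mathrm{mGISS}(\mathcal A_K)$ exactly when $F$ has an independent set of size $k$.

Suppose that $I$ is such a set. Put

$$\mathbf X=\{A_i:i\in I\}\cup\{B_i,C_i:i\notin I\},\qquad \mathbf T=\{Y\}\cup\{B_i,C_i:i\in I\}.$$

Then $|\mathbf X|=K$, and $\mathbf T$ is closed under (T1). All districts of $\mathbf T$ are singletons. An application of (T2) would therefore use a chain $A_i\leftrightarrow B_j$ with $j\in I$ and $j<i$. Independence gives $i\notin I$. Every descendant of $A_i$ in $\mathbf X$ is then some $B_l$ or $C_l$ with $l\ge i$, and it observes its parent $B_j$. So (T2) does not apply.

As $\mathbf T$ avoids $\mathbf X\cup\mathbf W$, the pair $(\mathbf X,\mathbf W)$ is clean. Its border lies in $\mathbf X$ and so differs from $\mathbf W$. Hence $\mathbf W$ is not in the mGISS.

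Conversely, suppose that $\mathbf W$ is not in the mGISS. Then some admissible $\mathbf X\ne\mathbf W$ is superior to it. Since $|\mathbf X|\le K$, the set $\mathbf X$ omits some $W_l$. By cleanness and (T1), it meets every directed path from $W_l$ to $Y$. So, for each $i$, it contains $A_i$ or both $B_i$ and $C_i$.

Let $I=\{i:A_i\in\mathbf X,\ B_i\notin\mathbf X\}$. For $i\notin I$, the set $\mathbf X$ contains at least two of $A_i,B_i,C_i$. Hence $2p-|I|\le K$, which gives $|I|\ge k$.

Suppose that $j<i$ are adjacent elements of $I$. By (T1), both $B_i$ and $B_j$ lie in the territory. The node $A_i\in\mathbf X$ is a parent of $B_i$, and $A_i\leftrightarrow B_j$ with $B_j\notin\mathbf Z_{A_i}$. Rule (T2), with $S=X=A_i$, puts $A_i$ in the territory. This contradicts cleanness, so $I$ is independent. ∎
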